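# Holographic Features by Relabeling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a deep network with homogeneous activations, trained on an exponential family loss, and take the derivatives of its output with respect to the weights of an ordered cut as features. Zinkevich, Davies and Schuurmans proved that if the training outputs are differentiable and the loss is stationary in those weights, then every optimal linear model on these features reproduces the network on the training data. We give a short, self-contained proof. We replace each label by the network's own predicted mean. This makes the network optimal among all models, and it does not change the loss of any linear model on the features. The argument never differentiates the log-normalizer and needs no separate uniqueness step. It also covers fixed and shared weights, for well-behaved cuts, and convex regularizers that separate across the cut.

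## 1 INTRODUCTION

Training a deep network is a nonconvex problem, yet its stationary points can solve convex problems. Zinkevich, Davies and Schuurmans [10] made this precise with *holographic features*, the derivatives of the output with respect to the weights crossing a cut. Assuming homogeneous activations, differentiability and stationarity, they show that refitting a generalized linear model on these features returns the network's training predictions. This is their Theorem 23 for feedforward networks, and their Theorem 24 for residual and convolutional networks.

The original proof passes through the smoothness and strict convexity of exponential families, a characterization of optimal linear models by calibration, and a uniqueness theorem. The shortest alternative we know of uses a later result of Kawaguchi, Huang and Kaelbling [5, Theorem 1]. For a differentiable convex loss, they show that a differentiable critical point attains the optimal loss of the linear model on its gradient features, provided that the output lies in the span of those features. Their earlier paper [4] treats squared loss by orthogonal projection. Both routes need the differentiability of the loss, an optimality argument, and strict convexity to pass from losses to predictions.

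We instead compare the learning problem with a second one whose solution is evident: the problem in which the network supplies the labels. The two losses differ by a linear functional. The network is stationary for both, so this functional vanishes on the features, and the two problems coincide on the linear models.

The ingredients are known. The scaling of a cut and its use in Euler's identity are from [10]; see also the node rescalings of [7] and the layerwise identity of [6]. Using predictions as labels is the idea of distillation [3]. Lemma 1 below is Gibbs' inequality. That fitted means can stand in for the labels of a generalized linear model underlies the classical Pythagorean identity for divergences [2, 9]. Our contribution is to relabel first, so that a single inequality yields calibration, optimality and uniqueness together.

## 2 EXPONENTIAL FAMILIES

We begin with the loss and the one fact about it that we need. Let $\rho$ be a Borel measure on $\mathbb R$ whose support has at least two points, and suppose that

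$$A(\theta)=\ln\int e^{\theta\omega}\,d\rho(\omega)$$

is finite for all $\theta\in\mathbb R$. The distributions $P_\theta$ with densities $e^{\theta\omega-A(\theta)}$ with respect to $\rho$ form a full, minimal, one-dimensional standard exponential family, as in [10]. The mean $\mu(\theta)$ of $P_\theta$ is finite, because $|\omega|\le e^{\omega}+e^{-\omega}$. For any real label $y$, the loss of the prediction $\theta$ is

$$\ell(y,\theta)=A(\theta)-y\theta .$$

**Lemma 1 (Gibbs' Inequality)** *If $\theta'\ne\theta$, then $\ell(\mu(\theta),\theta')>\ell(\mu(\theta),\theta)$.*

**Proof:** Let $Y\sim P_\theta$ and $Z=(\theta'-\theta)(Y-\mu(\theta))$. Then $\mathbb E Z=0$, and $Z$ is not almost surely zero, since the support of $\rho$ has at least two points. As $e^z>1+z$ for $z\neq0$,

$$\ell(\mu(\theta),\theta')-\ell(\mu(\theta),\theta)=A(\theta')-A(\theta)-(\theta'-\theta)\mu(\theta)=\ln\mathbb E e^{Z}>\ln\mathbb E(1+Z)=0.\qquad\blacksquare$$

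## 3 GENERATED FEATURES

This section and the next set out the definitions, in the form used in the appendices of [10].

Fix training inputs $x_1,\dots,x_m\in X$ and real labels $y_1,\dots,y_m$. A *model* is any function $N:X\to\mathbb R$, and its loss is

$$L(N)=\sum_{i=1}^m\ell(y_i,N(x_i)).$$

A model is *optimal* in a family if it minimizes $L$ over that family.

Let $\{M_w\}_{w\in\mathbb R^n}$ be a family of models, and let $S\subseteq\{1,\dots,n\}$. Write $w^\lambda$ for $w$ with the coordinates in $S$ multiplied by $\lambda$. The family is *homogeneous on $S$* if $M_{w^\lambda}=\lambda M_w$ for all $w$ and all $\lambda\ge0$. The set $S$ is *total on the training data* at $w$ if each $M_w(x_i)$ is differentiable at $w$ jointly in the coordinates in $S$, with the others held fixed.

Given $w$, the *feature generated by parameter $s$* is $f_s(x)=\partial M_w(x)/\partial w_s$. We need this derivative only at the training inputs, and $f_s$ may be extended to the rest of $X$ in any way. The family of linear models associated with a parameter set $U$ is

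$$\mathcal L_U=\Big\{N_\alpha=\sum_{s\in U}\alpha_sf_s\;:\;\alpha\in\mathbb R^U\Big\}.$$

## 4 NETWORKS AND ORDERED CUTS

A *network* is a finite directed acyclic graph $(V,E)$ with input nodes $I\subseteq V$ and an output node $o^*$. The weight $W_{uv}(w)$ of each edge $(u,v)$ is either a fixed constant or a specified coordinate of $w\in\mathbb R^n$. Several edges may carry the same coordinate.

An input node $v$ has a value $c_v(w,x)=g_v(x)$ that does not depend on $w$. Every other node has an activation $a_v:\mathbb R\to\mathbb R$ and the value

$$c_v(w,x)=a_v\Big(\sum_{u:(u,v)\in E}W_{uv}(w)\,c_u(w,x)\Big).\tag{1}$$

The model is $M_w(x)=c_{o^*}(w,x)$. An activation is *homogeneous* if $a(\lambda z)=\lambda a(z)$ for all $z$ and all $\lambda\ge0$. The identity, relu and leaky relu are examples.

These are the RC networks of [10]: fixed weights express residual connections, and shared weights express convolutions. An ordinary feedforward network is the case in which every edge has its own parameter.

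An *ordered cut* is a partition of $V$ into $B\supseteq I$ and $T\ni o^*$ with no edge from $T$ to $B$. Its *cut set* consists of the edges from $B$ to $T$. The cut is *well-behaved with parameter set $S$* if the cut set is exactly the set of edges that carry a parameter in $S$. In an ordinary feedforward network every ordered cut is well-behaved, with $S$ equal to the cut set.

## 5 THE HOLOGRAPHIC THEOREM

We can now state and prove the main result.

**Theorem 2** *Given a loss as in Section 2, a network, and a well-behaved ordered cut $B,T$ with parameter set $S$, suppose that the activations in $T$ are homogeneous. Then:*

1. *The family $\{M_w\}$ is homogeneous on $S$.*
2. *Let $S\subseteq U\subseteq\{1,\dots,n\}$. Suppose that $S$ is total on the training data at $w$, and that for every $s\in U$ the derivatives $f_s(x_1),\dots,f_s(x_m)$ exist and $\partial L(M_w)/\partial w_s=0$. Then $\mathcal L_U$ has an optimal model, and a model in $\mathcal L_U$ is optimal if and only if it equals $M_w$ on the training data.*

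The three assertions of [10, Theorem 24] follow from item 1, item 2 with $U=S$, and item 2 with $U=\{1,\dots,n\}$. For the third, [10] assumes that the whole parameter set is total, which implies our differentiability hypotheses. Giving each edge its own parameter yields the three assertions of [10, Theorem 23].

**Proof:** *Scale the cut.* We claim that replacing $w$ by $w^\lambda$ leaves the values in $B$ unchanged and multiplies those in $T$ by $\lambda$. Induct along the graph. At a node of $B$, no incoming weight or value changes. At a node $v\in T$, each summand in (1) gains exactly one factor $\lambda$: from the weight if $u\in B$, and from the value if $u\in T$. Since $a_v$ is homogeneous, the claim follows. Taking $v=o^*$ proves item 1.

Now fix $w$ as in item 2. Since $S$ is total, we may differentiate $M_{w^\lambda}(x_i)=\lambda M_w(x_i)$ at $\lambda=1$, which gives

$$\sum_{s\in S}w_sf_s(x_i)=M_w(x_i)\qquad(i=1,\dots,m).\tag{2}$$

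So some model in $\mathcal L_U$ equals $M_w$ on the training data.

*Relabel the data.* Let $\tilde L$ be the loss with the fixed labels $\tilde y_i=\mu(M_w(x_i))$ in place of the $y_i$. By Lemma 1, the minimizers of $\tilde L$ among all models are exactly the models equal to $M_w$ on the training data. The terms involving $A$ cancel in the difference

$$D(N):=L(N)-\tilde L(N)=\sum_{i=1}^m(\tilde y_i-y_i)\,N(x_i),\tag{3}$$

so $D$ is linear. For $s\in U$, let $e_s$ be the $s$th unit vector. The function

$$t\mapsto\tilde L(M_{w+te_s})=L(M_{w+te_s})-D(M_{w+te_s})$$

has a minimum at $t=0$. By the hypotheses, the right side has derivative $0-D(f_s)$ there. Hence $D(f_s)=0$, and by linearity $L=\tilde L$ on $\mathcal L_U$.

By (2), $\mathcal L_U$ contains a global minimizer of $\tilde L$. Its optimal models are therefore exactly the global minimizers of $\tilde L$ that it contains, which proves item 2. $\blacksquare$

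## 6 REGULARIZATION

Relabeling also gives the regularized result [10, Theorem 26], with convexity in place of strict convexity. Write $w_S$ for the restriction of $w$ to $S$. A regularizer that is additively separable with respect to $S$ is a function $R(w_S)$ plus a function of the remaining coordinates. The second term does not affect derivatives in $S$, so we omit it.

**Theorem 3** *Given a loss as in Section 2, a model family homogeneous on $S$, and a convex function $R:\mathbb R^S\to\mathbb R$, suppose that $S$ is total on the training data at $w$ and that*

$$\frac{\partial\,[L(M_w)+R(w_S)]}{\partial w_s}=0\qquad\text{for all }s\in S.$$

*Then $\alpha=w_S$ minimizes $L(N_\alpha)+R(\alpha)$ over $\mathbb R^S$, and for every minimizer $\alpha$, the model $N_\alpha$ equals $M_w$ on the training data.*

The proof is in Appendix A.

## 7 RELATION TO EARLIER PROOFS

The first half of our proof establishes the same scaling fact as [10]. It works directly with the node values, so the auxiliary networks and matrices of [10, Appendices F and G] are unnecessary, and one induction handles both kinds of network. Any proof through [5, Theorem 1] needs this half too, because that theorem assumes an identity of the form (2).

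The main simplification is in the second half, where three steps of the earlier routes disappear.

1. **Differentiating the loss.** In [10], the differentiability of $A$ and the formula $A'=\mu$ come from results on differentiation under the integral sign (see [1]). An application of [5] must likewise verify that the loss is differentiable. Here $A$ cancels in (3) before any derivative of a loss is taken. Calibration, which is the equation $D(f_s)=0$, holds because a derivative vanishes at a minimum.

2. **Passing from stationarity to optimality.** This is the role of [10, Lemmas 10, 11 and 13] and of [5, Theorem 1], which rely on the convexity of the loss. Here the objective on $\mathcal L_U$ is identical to one whose minimizers are already known.

3. **Passing from optimal loss to equal predictions.** This is done in [10, Lemma 28 and Theorem 29] by strict convexity and a midpoint argument. The conclusion of [5, Theorem 1] is an equality of loss values, so it too needs strict convexity as a supplement. Here equality of predictions is part of the description of the minimizers of $\tilde L$.

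Lemma 1, which gives $A$ a strict supporting line at each point, is all that remains of the convexity theory. The whole proof of Theorem 2 rests on one induction, two derivatives in a single variable, and the inequality $e^z>1+z$ for $z\ne0$.

## References

[1] L. D. Brown. *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, 1986.

[2] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[3] G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[4] K. Kawaguchi, J. Huang, and L. P. Kaelbling. Effect of depth and width on local minima in deep learning. *Neural Computation*, 2019. arXiv:1811.08150.

[5] K. Kawaguchi, J. Huang, and L. P. Kaelbling. Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation*, 2019. arXiv:1904.03673.

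[6] T. Liang, T. Poggio, A. Rakhlin, and J. Stokes. Fisher-Rao metric, geometry, and complexity of neural networks. In *AISTATS*, 2019. arXiv:1711.01530.

[7] B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. In *NIPS*, 2015. arXiv:1506.02617.

[8] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[9] G. Simon. Additivity of information in exponential family probability laws. *Journal of the American Statistical Association*, 68:478–482, 1973.

[10] M. A. Zinkevich, A. Davies, and D. Schuurmans. Holographic feature representations of deep networks. In *UAI*, 2017.

## A PROOF FOR REGULARIZATION

This appendix uses one standard fact: a finite convex function on $\mathbb R^S$ has a subgradient at every point [8, Theorem 23.4]. That is, there is a $q\in\mathbb R^S$ such that $\tilde R(\alpha):=R(\alpha)-q\cdot\alpha$ is minimized at $\alpha=w_S$.

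**Proof of Theorem 3:** Define $\tilde L$ and $D$ as in the proof of Theorem 2. For $s\in S$, the function

$$t\mapsto\tilde L(M_{w+te_s})+\tilde R\big((w+te_s)_S\big)$$

has a minimum at $t=0$. By the stationarity hypothesis, its derivative there is $0-D(f_s)-q_s$. Hence $D(f_s)=-q_s$, and for all $\alpha\in\mathbb R^S$,

$$L(N_\alpha)+R(\alpha)=\tilde L(N_\alpha)+\tilde R(\alpha).$$

Equation (2) used only homogeneity and totality, so $N_{w_S}$ equals $M_w$ on the training data. Thus $\alpha=w_S$ minimizes both terms on the right, and every minimizer of the sum must minimize both as well. By Lemma 1, minimizing the first term means that $N_\alpha$ equals $M_w$ on the training data. $\blacksquare$
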